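# THE LEBESGUE CONSTANT OF THE QUADRATIC PENALTY PATH FOR ℓ∞ POLYNOMIAL APPROXIMATION

Claude

*Autonomous unpublished manuscript*

**Abstract.**

The quadratic penalty path of Pınar and Elhedhli joins the least squares solution of an overdetermined linear system to an ℓ∞ solution. Each of its points carries a lower bound on the optimal error. We ask how large the maximum residual can be, relative to the optimum, at a point where this bound has relative gap $\varepsilon$. The question is answered for approximation by polynomials of degree at most $n$, with worst-case data, on grids that are sufficiently fine in terms of $n$ and $\varepsilon$. On equispaced grids the worst ratio has exact order $1+\sqrt{n\varepsilon}$. On Chebyshev grids it equals $\frac4{\pi^2}L+O(L^{1/3})$, where $L=\log(2+n\varepsilon^2)$. Both estimates are uniform in $n\ge1$ and $0<\varepsilon\le1$. The classical growth rates of the least squares Lebesgue constants are the case $\varepsilon=1$.

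*AMS subject classification:* 65D10, 41A10, 41A50, 65K05.

*Key words:* ℓ∞ approximation, quadratic penalty functions, Lebesgue constants, near-minimax approximation.

## 1 Introduction.

This paper concerns the intermediate iterates of a penalty method for the problem

$$y^*=\min_x\|Ax-b\|_\infty ,$$

where $A$ has $m$ rows and $b$ is not in the range of $A$. Pınar and Elhedhli [8] solve it by following the minimizers $(x_t,y_t)$ of a differentiable convex penalty function as $t$ decreases to zero. For $y\ge0$ that function is

$$F(x,y,t)=ty+\tfrac12\sum_{i=1}^m\big(|a_i^Tx-b_i|-y\big)_+^2 .$$

The number $y_t$ is a lower bound for $y^*$ and tends to it. When $y_t=0$, the vector $x_t$ is a least squares solution.

The method, which builds on [5, 7], delivers an exact solution once $t$ is below a threshold. It is reported in [8] that for polynomial approximation on equispaced points near degeneracy makes this threshold small and the method slow. One would therefore like to stop early. The iterates are infeasible, however, so $y_t$ is not the error of $x_t$. If $y_t$ is within one per cent of $y^*$, is $x_t$ a good ℓ∞ fit?

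To make this precise, define for $0<\varepsilon\le1$

$$\Lambda(A,\varepsilon)=\sup\Big\{\frac{\|Ax_t-b\|_\infty}{y^*}\ :\ y_t=(1-\varepsilon)y^*\Big\},$$

the supremum being over all $b$, $t$ and minimizers with this property. We call it the Lebesgue constant of the path. Let $E_{m,n}$ and $C_{m,n}$ be the matrices that evaluate polynomials of degree at most $n$ at, respectively, the equispaced points $-1+2(i-1)/(m-1)$ and the Chebyshev points $\cos((2i-1)\pi/2m)$, $i=1,\dots,m$.

THEOREM 1.1. *There are absolute constants $c,C>0$ such that, for every $n\ge1$, every $0<\varepsilon\le1$ and all $m\ge m_0(n,\varepsilon)$,*

$$c\,(1+\sqrt{n\varepsilon})\le\Lambda(E_{m,n},\varepsilon)\le C\,(1+\sqrt{n\varepsilon}),\tag{1.1}$$

$$\Big|\Lambda(C_{m,n},\varepsilon)-\frac4{\pi^2}L\Big|\le C\,L^{1/3},\qquad L=\log(2+n\varepsilon^2).\tag{1.2}$$

Thus, on fine grids, a near-minimax fit is guaranteed precisely when $\varepsilon=O(1/n)$ for equispaced points, and precisely when $\varepsilon=O(1/\sqrt n)$ for Chebyshev points. In the second case any fixed gap, however small, leaves the same leading term as least squares.

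The closest earlier work concerns the two ends of the path. At $\varepsilon=1$ the fit is linear in $b$. There the rate $\sqrt n$ is Gronwall's [4], and the rate $\frac4{\pi^2}\log n$ is Fejér's [2]; see Powell [9] for near-minimax approximation and [12] for a recent treatment of Lebesgue constants in regression. At the other end, González-Sanz and Nutz [3] quantify the threshold and the convergence of the objective for quadratically regularized linear programs, which include the dual of the penalty problem. For fixed $y$ the sum in $F$ is the squared insensitive loss of support vector regression [11]. Finally, (1.2) resembles Nikolskii's formula $\frac4{\pi^2}\log(n/k)+O(1)$ for de la Vallée Poussin sums of width $k$ [6], with $k=\varepsilon^{-2}$. We know of no earlier determination of the Lebesgue constant between the two ends.

The problem differs from the linear one in three respects.

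1. The constant does not interpolate linearly. The worst case over all matrices with $m$ rows is linear in $\varepsilon$ (Lemma 2.1), but the corresponding guesses $1+\varepsilon\sqrt n$ and $1+\varepsilon\log n$ are both false.
2. The fit is the least squares projection of a function that depends on the fit itself. The constant $4/\pi^2$ results from a cancellation in the nonlinear part of that function.
3. The constraint violations have mean square at most $\varepsilon^2(y^*)^2$. For the lower bounds we must construct data that move a fixed fraction of this amount to a set of measure about $\varepsilon^2$. This is the main part of the work.

Section 2 gives basic properties of the path and passes to a continuous problem. The upper bounds are proved in Section 3. Section 4 contains the construction, and Section 5 deduces the lower bounds. We write $X\lesssim Y$ for $X\le CY$ with an absolute constant, and $X\asymp Y$ if also $Y\lesssim X$.

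## 2 The penalty path at a given gap.

### 2.1 General matrices.

Subtracting a best approximation from $b$ and scaling, we may assume $\|b\|_\infty=y^*=1$. From now on

$$y=1-\varepsilon,\qquad S(r)=\operatorname{sgn}(r)\,(|r|-y)_+ .$$

Put $w=S(b-Ax)$, componentwise. The gradient of $F$ vanishes at $(x,y)$ exactly when $A^Tw=0$ and $t=\|w\|_1$. Since $y<y^*$, we have $w\neq0$. So the path points with gap $\varepsilon$ are the minimizers of $\|S(b-Ax)\|_2$.

At such a point $\|w\|_2^2+y\|w\|_1=w^T(b-Ax)=w^Tb\le\|w\|_1$. This reads $\sum_i(|w_i|-\varepsilon/2)^2\le m\varepsilon^2/4$, whence $\|w\|_\infty\le\varepsilon(1+\sqrt m)/2$. Equality holds for $b=(1,\dots,1)^T$, $A=(1-\sqrt m,1,\dots,1)^T$ and $x=\varepsilon/2$. As $\|Ax-b\|_\infty=y+\|w\|_\infty$, we obtain the following.

LEMMA 2.1. *For $m\ge2$, the maximum of $\Lambda(A,\varepsilon)$ over matrices with $m$ rows is $1+\varepsilon(\sqrt m-1)/2$.*

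### 2.2 The continuous problem.

Through $\xi=\cos u$ we identify functions on $[-1,1]$ with even $2\pi$-periodic functions. The space $\Pi_n$ of polynomials of degree at most $n$ becomes the even part of the space $\mathcal T_n$ of trigonometric polynomials. Let $\mu$ be the probability measure proportional to $\rho(u)\,du$, where

$$\rho(u)=|\sin u|^\alpha .$$

Here $\alpha=1$ for equispaced points and $\alpha=0$ for Chebyshev points. The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(\mu)$.

A *datum* is an even measurable function $f$ with $|f|\le1$. A *fit* of $f$ is a minimizer $p\in\Pi_n$ of $\|S(f-p)\|$. Equivalently, $w=S(f-p)$ is orthogonal to $\Pi_n$, and hence to $\mathcal T_n$. Since $|r-S(r)|\le y$, and since $p=0$ is a competitor, every fit satisfies

$$p=g-w,\qquad |g|\le2,\qquad \|w\|\le\varepsilon,\qquad w\perp\mathcal T_n. \tag{2.1}$$

The bound on $g=p+w$ holds for every $p$, whether it is a fit or not.

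LEMMA 2.2. *Let $f,\hat f$ be data, let $p\in\Pi_n$, and let $\hat p$ be a fit of $\hat f$. Put $w=S(f-p)$ and $\hat w=S(\hat f-\hat p)$. Then $|\hat p-p|\le|\hat w-w|+4$ and*

$$\|w-\hat w\|^2\le\langle w-\hat w,f-\hat f\rangle+\langle w,\hat p-p\rangle .$$

PROOF. The first claim follows from $|g|,|\hat g|\le2$. Since $S$ is nondecreasing and 1-Lipschitz, $(w-\hat w)^2\le(w-\hat w)(f-\hat f+\hat p-p)$. Integrate and use $\hat w\perp\Pi_n$. □

We shall choose the polynomial and the violations first, and the datum afterwards.

LEMMA 2.3. *Let $p\in\Pi_n$ and let $\sigma$ be even and measurable. Suppose that at every point at least one of the following holds:*

*(a) $0\le\sigma\le1$ and $|(1-\sigma)p|\le1$;*

*(b) $|(1-\sigma)p|\le\varepsilon$.*

*Then there is a datum $f$ with $S(f-p)=-\sigma p$.*

PROOF. Put $w=-\sigma p$ and $f=(1-\sigma)p+y\operatorname{sgn}w$, so that $S(f-p)=w$. In case (a) the two terms of $f$ have modulus at most 1 and their product is nonpositive. In case (b), $|f|\le\varepsilon+y=1$. □

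### 2.3 Passage to fine grids.

LEMMA 2.4. *Fix $n$ and $\varepsilon$, and let $\Lambda_m$ be the Lebesgue constant for the grid of $m$ points corresponding to $\alpha$. If all fits of all data satisfy $\|p\|_\infty\le\Gamma$, then $\limsup\Lambda_m\le\Gamma+1$. If all fits of one datum satisfy $\|p\|_\infty\ge\Gamma'$, then $\liminf\Lambda_m\ge\Gamma'-1$.*

PROOF. Divide $[-1,1]$ into $m$ consecutive intervals of $\mu$-measure $1/m$. The grid has one point $\xi_i$ in each, so vectors may be regarded as step functions. For normalized $b$, the polynomials $p_m$ on the path satisfy the discrete form of (2.1). They are therefore bounded as $m\to\infty$.

For the first claim, take any sequence of normalized problems. Pass to a subsequence along which $p_m\to p$ and the violations converge weakly in $L^2(\mu)$ to $w$. Then $w\perp\Pi_n$ and $S(-1-p)\le w\le S(1-p)$ almost everywhere. As $S$ is continuous and monotone, $w=S(f-p)$ for some datum $f$. Thus $p$ is a fit, and the residuals are at most $1+\Gamma+o(1)$.

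For the second claim, let $b_i$ be the mean of the given datum $f$ over the $i$th interval, except that $b_i=(-1)^i$ for $i\le n+2$. The alternation theorem gives $y^*=1$. These step functions tend to $f$ in $L^2(\mu)$. Hence the discrete objectives, divided by $m$, tend to $\|S(f-q)\|^2$ uniformly for $q$ in bounded subsets of $\Pi_n$. Every limit point of $p_m$ is therefore a fit of $f$, and the maximum residual is at least $\max_i|p_m(\xi_i)|-1\ge\Gamma'-1-o(1)$. □

Since $\Lambda_m\ge1$, it suffices to prove the estimates of Theorem 1.1 for the norms of fits. The lower bounds need proof only when $n\varepsilon$, respectively $n\varepsilon^2$, exceeds a large absolute constant.

## 3 Upper bounds.

### 3.1 Equispaced points.

THEOREM 3.1. *For $\alpha=1$ every fit satisfies $\|p\|_\infty\lesssim1+\sqrt{n\varepsilon}$.*

PROOF. We use only (2.1), and first reduce to bounding $p$ at $\xi=1$. Regard $p,g,w$ as functions of the height on the unit sphere in $\mathbb R^3$. The height has distribution $\mu$, and averaging about the vertical axis shows that $w$ is orthogonal to all polynomials of degree at most $n$ on the sphere. Now average $p,g,w$ over the rotations about an arbitrary point of the sphere. This preserves (2.1) and makes the value of $p$ at that point the new endpoint value.

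Let $K_l=\sum_{j\le l}(2j+1)P_j$, with $P_j$ the Legendre polynomials, so that $\langle K_l,q\rangle=q(1)$ for $q\in\Pi_l$. One has $K_l=(l+1)P_l^{(1,0)}$, and the standard bounds for Jacobi polynomials [10, (4.5.3) and Theorem 7.32.2] give

$$|K_l(\cos u)|\sin u\lesssim\sqrt{l/u},\qquad0<u\le\pi,\quad l\ge1 .$$

For $1\le k\le n$ define $\varphi\in\Pi_k$ by

$$\varphi(\cos u)=\frac{\sin((k+\frac12)u)}{(2k+1)\sin(u/2)} .$$

Then $\varphi(1)=1$ and $|\varphi(\cos u)|\le\min(1,2/(ku))$. Since $K_{n-k}\varphi\in\Pi_n$,

$$p(1)=\langle K_{n+k}\varphi,g\rangle-\langle(K_{n+k}-K_{n-k})\varphi,w\rangle .$$

The first term is $O(\sqrt{n/k})$. The second is $O(\varepsilon\sqrt{nk})$, because $\|K_{n+k}-K_{n-k}\|^2=4k(n+1)$. Take $k=\min(n,\lceil1/\varepsilon\rceil)$. □

### 3.2 Chebyshev points.

Let $\alpha=0$ and $N=n+\frac12$. Evenness is not used in this subsection, so the results also apply to translates of $f,p,w$. By (2.1), $p$ is the $n$th Fourier sum of $g$. We separate near and distant contributions, as is usual for singular integrals, by putting

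$$\gamma(d)=\frac1\pi\int_{d\le|u|\le\pi}\frac{g(u)e^{iNu}}{2\sin(u/2)}\,du,\qquad I(d)=\frac1\pi\int_{d/2\le|u|\le d}\frac{f(u)e^{iNu}}{u}\,du .$$

The value of $p$ at $u=0$ is $\operatorname{Im}\gamma(d)+O(Nd)$.

LEMMA 3.2. *For $2/N\le d\le1$,*

$$\int_{-d}^d\big|p(u)-\operatorname{Im}(e^{-iNu}\gamma(d))\big|^2du\lesssim d,\tag{3.1}$$

$$|\gamma(d/2)-\gamma(d)-I(d)|\lesssim(1+|\gamma(d)|)^{-2/3}+(Nd)^{-1}+d^2. \tag{3.2}$$

PROOF. By Bessel's inequality, the part of $g$ on $[-2d,2d]$ contributes to $p$ a function whose square has integral $O(d)$. At a point $|u|\le d$, the rest of $g$ contributes

$$\operatorname{Im}\Big(\frac{e^{-iNu}}\pi\int_{2d\le|\tau|\le\pi}\frac{g(\tau)e^{iN\tau}}{2\sin((\tau-u)/2)}\,d\tau\Big).$$

Deleting $u$ from the denominator changes the integrand by $O(d/\tau^2)$, and hence the integral by $O(1)$. Also $\gamma(2d)-\gamma(d)=O(1)$. This proves (3.1).

Write $\gamma=\gamma(d)$. For (3.2) we may assume $|\gamma|\ge1$, as the left side is bounded. Up to $O(d^2)$, the quantity to be estimated is

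$$\frac1\pi\int_{d/2\le|u|\le d}\frac{(g-f)e^{iNu}}u\,du .$$

Let $W(u)=\operatorname{Im}(e^{-iNu}\gamma)$. Wherever $p\operatorname{sgn}W\ge2$ we have $g-f=y\operatorname{sgn}W$. At the other points of $[-d,d]$, either $|W|\le2+|\gamma|^{1/3}$ or $|p-W|\ge|\gamma|^{1/3}$. Both sets have measure $O(d|\gamma|^{-2/3})$, the second by (3.1). So we may replace $g-f$ by $y\operatorname{sgn}W$, at a cost of $O(|\gamma|^{-2/3})$.

For a $2\pi$-periodic function $H$ with $|H|\le1$ and mean $H_0$, integration by parts gives

$$\int_{d/2}^dH(Nu)\frac{du}u=H_0\log2+O((Nd)^{-1}).\tag{3.3}$$

The function $e^{iNu}\operatorname{sgn}W(u)$ has the form $H(Nu)$. Since $1/u$ is odd, the main terms from $u>0$ and $u<0$ cancel. □

Put $\delta=\frac4{\pi^2}\log2$. Applying (3.3) to translates of $|\cos|$ gives

$$|I(d)|\le\delta+O((Nd)^{-1}).\tag{3.4}$$

If $f(u)=\operatorname{sgn}(\sin(Nu)/u)$ on $[-d,d]$, it gives

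$$\operatorname{Im}I(d)=\delta+O((Nd)^{-1}).\tag{3.5}$$

We also note that, for $Nd\ge2$ and any $\gamma\in\mathbb C$,

$$\frac{|\gamma|^2}4\le\frac1{2d}\int_{-d}^d\big(\operatorname{Im}(e^{-iNu}\gamma)\big)^2du\le|\gamma|^2. \tag{3.6}$$

THEOREM 3.3. *For $\alpha=0$ every fit satisfies $\|p\|_\infty\le\frac4{\pi^2}L+O(L^{1/3})$.*

PROOF. The case $n=1$ is clear from (2.1). For $n\ge2$ it suffices, after a translation, to bound $p$ at $u=0$. Let $d_0=\max(\varepsilon^2,2/N)$ and $d_j=2^{-j}d_0$, and choose $l$ with $2\le Nd_l<4$. Then $l\log2=L+O(1)$.

By (2.1) the mean square of $p$ on $[-d_0,d_0]$ is $O(1)$. So $\beta_j=|\gamma(d_j)|$ satisfies $\beta_0=O(1)$, by (3.1) and (3.6). By (3.2) and (3.4),

$$\beta_{j+1}\le\beta_j+\delta+C(1+\beta_j)^{-2/3}+\eta_j,\qquad \eta_j\ge0,\quad\sum_{j<l}\eta_j=O(1).$$

Let $j_0\le l$ be the last index with $\beta_{j_0}\le\beta_0+j_0\delta$. For later indices $\beta_j>j\delta$, so summation from $j_0$ gives $\beta_l\le l\delta+O(1+l^{1/3})$. Finally, $|p|\le\beta_l+O(1)$ at $u=0$. □

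## 4 Concentrating the violations.

We now seek a large polynomial $p$ and a multiplier $\sigma$ as in Lemma 2.3, such that $\sigma p$ is orthogonal to $\Pi_n$, or nearly so. The multiplier will depend both on the position $u$ and on the phase of the oscillation of $p$. Throughout, $z=e^{iu}$, $s=|\sin u|$ and $k=\lfloor n/2\rfloor$.

We use the Jackson kernel $J_l\in\mathcal T_l$ [1, Chapter 7]. It is even and nonnegative, has integral 1, and satisfies

$$J_l(u)\lesssim l\,(1+l|u|)^{-4},\qquad|u|\le\pi. \tag{4.1}$$

### 4.1 A family of orthogonal functions.

For a bounded real $\pi$-periodic function $\chi$ put

$$Z[\chi]=\frac1\pi\int_0^\pi\chi(\theta)(1+e^{-2i\theta})\,d\theta .$$

The function $\chi(\theta)\cos\theta$ has only odd harmonics, and its coefficient of $e^{i\theta}$ is $Z[\chi]/2$. The reflection $\theta\mapsto-\theta$ conjugates $Z$. We need two ways to obtain a prescribed value $V\in\mathbb C$. The first is

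$$Z[\operatorname{Re}V-2\operatorname{Im}V\sin2\theta]=V. \tag{4.2}$$

For the second, take the indicator of $(\pi/2,\pi/2+\tau)$ modulo $\pi$, where $0<\tau\le\pi$. Its value of $Z$ is $(\tau-\sin\tau\cos\tau+i\sin^2\tau)/\pi$. This has real part $\asymp\tau^3$ and modulus $\asymp\tau^2$, and its argument decreases strictly from $\pi/2$ to $0$. By scaling, and reflecting if necessary, we obtain for every $V$ with $\operatorname{Re}V>0$ a *window* $\chi_V$ such that

$$Z[\chi_V]=V,\qquad0\le\chi_V\lesssim|V|^3/(\operatorname{Re}V)^2. \tag{4.3}$$

Next, let $U\in\mathcal T_k$ be even and positive. By the Fejér–Riesz theorem [10, §1.2], $U=|Q(z)|^2$ for a real polynomial $Q$ of degree at most $k$ with no zeros in $|z|\le1$. Define an odd phase $\theta(u)$ and a polynomial $p\in\Pi_n$ by

$$e^{i\theta(u)}=z^n\,\overline Q/|Q|,\qquad p=\sqrt U\cos\theta(u)=\operatorname{Re}(z^n\overline Q), \tag{4.4}$$

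where $Q(1)>0$. This is the form of the Bernstein–Szegő polynomials [10, §2.6].

LEMMA 4.1. *(i) Let $M(u,\theta)$ be bounded, real, $\pi$-periodic in $\theta$, and in $\mathcal T_k$ as a function of $u$. Suppose that $Z[M(u,\cdot)]$ is a polynomial in $z$ without constant term. Then*

$$v(u)=M(u,\theta(u))\cos\theta(u)\big/\sqrt{U(u)}$$

*satisfies $\int_{-\pi}^\pi vq\,du=0$ for all $q\in\mathcal T_n$.*

*(ii) If $d\le1$ and $nd$ exceeds an absolute constant, the set $\{|u|\le d:\cos^2\theta(u)\ge\frac14\}$ has measure $\gtrsim d$.*

PROOF. The function $B=e^{2i\theta(u)}=z^{2n}\overline Q/Q$ is $z^{2n-k}$ times a finite Blaschke product. In particular $\theta'>0$.

Write $M(u,\theta)\cos\theta=\sum_jc_j(u)e^{i(2j+1)\theta}$. Since $\theta'>0$, the series still converges in $L^2$ after the substitution $\theta=\theta(u)$. As $e^{i\theta(u)}/\sqrt U=z^n/Q$, the terms of $v$ with $j\ge0$ are $c_jz^nB^j/Q$. For $j=0$ all frequencies exceed $n$, by the hypothesis on $2c_0=Z[M]$. For $j\ge1$ they are at least $3n-2k>n$. The remaining terms are the conjugates of these. This proves (i).

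For $l\le n$ we have $\int J_lB\,du=0$, so $\int J_l\cos^2\theta\,du=\frac12$. Choose $l\asymp1/d$ so that $J_l$ has mass at most $\frac18$ outside $[-d,d]$. Then $J_l$ has mass at least $\frac18$ on the set in (ii), while $J_l\lesssim1/d$. □

### 4.2 An analytic envelope.

Lemma 4.1 turns orthogonality into the analyticity of one function, which we now choose. Put

$$h=\varepsilon^{2/(1+\alpha)},\qquad\omega=\sqrt{(1-z^2)/h},\qquad\Psi=\begin{cases}\log(1+1/\omega),&\alpha=0,\\ 1/(1+\omega),&\alpha=1.\end{cases}$$

On the unit circle $|\omega|^2=2s/h$ and $|\arg\omega|=\frac\pi4-\frac12\arcsin s$.

In both cases $\Psi=\int(\omega+\tau)^{-1}d\nu(\tau)$, where $\nu$ is Lebesgue measure on $[0,1]$ or the unit mass at 1. Hence $|\Psi|\le1/|\omega|$ and $|\arg\Psi|\le|\arg\omega|$. Since $\operatorname{Re}\omega\ge|\operatorname{Im}\omega|$, we also have

$$\operatorname{Re}\Psi-|\operatorname{Im}\Psi|\ge\int\frac{\tau\,d\nu(\tau)}{|\omega+\tau|^2}\ge\frac1{2(1+|\omega|)^2}.$$

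Multiplying by $\operatorname{Re}\Psi+|\operatorname{Im}\Psi|\ge|\Psi|$ gives

$$\operatorname{Re}(\Psi^2)\ge\frac{|\Psi|}{2(1+|\omega|)^2}. \tag{4.5}$$

Let $0<\lambda\le1$. It will be fixed in Section 5, and no constant in the present section depends on it. Define

$$G(z)=\lambda h^\alpha\Psi^2,\qquad a=G(0),\qquad\zeta(z)=G(z)+a(2z^2-1).$$

Then $0<a\le\lambda h^{1+\alpha}=\lambda\varepsilon^2$. The function $\zeta$ lies in the Hardy space $H^2$, and $\zeta(0)=0$.

Fix an absolute constant $c_1\le1/160$ so small that $s\le c_1h$ implies $|\Psi|\ge\frac12$ and $\operatorname{Re}G\ge2|\operatorname{Im}G|$. This is possible because, as $\omega\to0$, we have $\arg\Psi\to0$ while $|\Psi|$ tends to $\infty$ or to 1. Divide the circle into

$$\Omega_0=\{s\le c_1h\},\qquad\Omega_1=\{c_1h<s\le\tfrac1{40}\},\qquad\Omega_2=\{s>\tfrac1{40}\}.$$

Define $M_0(u,\cdot)\ge0$ with $Z[M_0]=G$, using (4.2) on $\Omega_0$ and the window $\chi_G$ elsewhere. On $\Omega_1$ we have $|\omega|\gtrsim1$, so (4.3) and (4.5) give

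$$M_0\lesssim\lambda h^\alpha|\Psi|^4(1+|\omega|)^4\lesssim\lambda h^\alpha .$$

On $\Omega_2$ we have $|\arg G|\le\frac\pi2-\frac1{40}$, so $M_0\lesssim|G|\lesssim\lambda\varepsilon^2$.

Now put

$$D=a(2\cos2u-1)-4a\sin2u\,\sin2\theta,\qquad M_1=M_0+D .$$

Then $Z[M_1]=\zeta$ and $M_1(-u,-\theta)=M_1(u,\theta)$. Also $|D|\le7a$ and $|D-a|\le12as$. In particular, on $\Omega_0$ we have $M_1=\operatorname{Re}\zeta-2\operatorname{Im}\zeta\sin2\theta\ge0$. Define the even function

$$R_1=\begin{cases}\operatorname{Re}\zeta+2|\operatorname{Im}\zeta|&\text{on }\Omega_0,\\ C_1\lambda h^\alpha&\text{on }\Omega_1,\\ C_1\lambda\varepsilon^2&\text{on }\Omega_2,\end{cases}$$

where the absolute constant $C_1$ is so large that $|M_1|\le R_1/4$ off $\Omega_0$. On $\Omega_0$ we have $R_1\asymp\lambda h^\alpha|\Psi|^2$.

LEMMA 4.2. *Wherever $s>0$, we have $|M_1|\le R_1$ and $R_1-M_1\lesssim\sqrt{\lambda\rho R_1}$.*

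PROOF. The first claim holds by construction. Off $\Omega_0$ the second follows from $R_1\lesssim\lambda\rho$. On $\Omega_0$,

$$R_1-M_1\le4|\operatorname{Im}\zeta|\le4|\operatorname{Im}G|+16as .$$

There $|\operatorname{Im}\Psi|\lesssim|\omega|^\alpha$, so $|\operatorname{Im}G|\lesssim\lambda h^\alpha|\Psi||\omega|^\alpha\asymp\sqrt{\lambda\rho R_1}$. The term $as$ obeys the same bound, since $a\le\lambda$, $a\lesssim R_1$ and $s^2\le\rho$. □

### 4.3 Smoothing.

Convolution with a positive kernel preserves both analyticity and convex inequalities. Let $\rho_k=(s+1/k)^\alpha$ and put

$$M=J_k*M_1,\qquad R=J_k*R_1,\qquad U=J_k*(R_1/\rho_k),$$

all convolutions being in $u$. Since $Z[M]=J_k*\zeta$, Lemma 4.1 applies to $M$ and $U$.

LEMMA 4.3. *If $nh$ exceeds an absolute constant, the following hold.*

*(i) Everywhere $|M|\le R$ and $R-M\lesssim\sqrt{\lambda\rho_kR}$. Where $s\le\frac1{20}$, $M\ge0$.*

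*(ii) Everywhere $R\gtrsim\lambda\varepsilon^2$. Where $s>\frac1{20}$, $U\lesssim\lambda\varepsilon^2$.*

*(iii) Let $\alpha=1$. Everywhere $U\lesssim\lambda\varepsilon/\rho_k$ and $|\rho U-R|\lesssim\lambda\varepsilon/(k\rho_k)$. Where $s\le\frac1{80}$, $R\gtrsim\lambda\varepsilon$ and $U\gtrsim\lambda\varepsilon/\rho_k$.*

*(iv) Let $\alpha=1$. Where $s>2c_1\varepsilon$, $M\le R/2\le\rho U$.*

PROOF. (i) The first two bounds follow from Lemma 4.2, the Cauchy–Schwarz inequality and $J_k*\rho\lesssim\rho_k$. Next,

$$M\ge J_k*D=-a+(D+a)\int J_k(\tau)\cos2\tau\,d\tau .$$

The integral is at least $\frac34$ for large $k$, and $D+a\ge\frac75a$ for $s\le\frac1{20}$.

(ii) We have $R_1\gtrsim\lambda\varepsilon^2$ everywhere. If $s>\frac1{20}$, the set $\Omega_2$ contributes $O(\lambda\varepsilon^2)$ to $U$. The rest of the circle is at distance at least $\frac1{40}$. Since $\int R_1\lesssim\lambda h^\alpha$, it contributes $O(k^{-3}k^\alpha\lambda h^\alpha)$ by (4.1). This is $O(\lambda\varepsilon^2)$ because $k\ge1/h$.

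(iii) Now $h=\varepsilon$ and $R_1\lesssim\lambda\varepsilon$ everywhere. As $s$ is 1-Lipschitz,

$$\frac1{\rho_k(u-\tau)}\le\frac{1+k|\tau|}{\rho_k(u)},\qquad\Big|\frac{\rho(u)}{\rho_k(u-\tau)}-1\Big|\le\frac{(1+k|\tau|)^2}{k\rho_k(u)} .$$

With (4.1) these give the upper bounds. For the lower bounds, note that $R_1\gtrsim\lambda\varepsilon$ on $\Omega_0\cup\Omega_1$ and that half the mass of $J_k$ lies in $|\tau|\le C/k$.

(iv) For $s>2c_1\varepsilon$ we have

$$\frac{\lambda\varepsilon}{ks}\lesssim\frac R{k\varepsilon},$$

by (iii) if $s\le\frac1{80}$ and by (ii) otherwise. Hence $\rho U\ge R/2$ when $k\varepsilon$ is large. The set $\Omega_0$ is at distance at least $s/2$, so it contributes $O(\lambda\varepsilon/(ks))$ to $M$. The rest of the circle contributes at most $R/4$. □

## 5 Lower bounds.

In this section $p$ and $v$ are given by (4.4) and Lemma 4.1, with the above $U$ and $M$. We write $M$ for the even function $M(u,\theta(u))$.

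### 5.1 Chebyshev points.

THEOREM 5.1. *Let $\alpha=0$ and let $n\varepsilon^2$ exceed an absolute constant. There is a datum all of whose fits satisfy $\|\hat p\|_\infty\ge\frac4{\pi^2}L-O(L^{1/3})$.*

PROOF. Here $U=R$ and $h=\varepsilon^2$. Take $\sigma=M/R$. By Lemma 4.3, where $s\le\frac1{20}$ we have $0\le\sigma\le1$ and

$$|(1-\sigma)p|\le(R-M)/\sqrt R\lesssim\sqrt\lambda .$$

Elsewhere $|(1-\sigma)p|\le2\sqrt U\lesssim\sqrt\lambda\,\varepsilon$. Fix $\lambda$ as a small absolute constant. Lemma 2.3 gives a datum $f$ with $S(f-p)=-\sigma p=-v$. By Lemma 4.1(i), $p$ is a fit of $f$.

Let $d_0=\kappa\varepsilon^2$, where $\kappa\le c_1/2$ is an absolute constant to be chosen, and let $n\varepsilon^2$ be large in terms of $\kappa$. On $|u|\le2d_0$ we have $|\Psi|\ge\log(1/|\omega|)\gtrsim\log(1/\kappa)$. Hence $U\gtrsim\log^2(1/\kappa)$ on $|u|\le d_0$. By Lemma 4.1(ii), the mean square of $p$ on that interval is $\gtrsim\log^2(1/\kappa)$. So (3.1) and (3.6) give

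$$|\gamma(d_0)|\ge c\log(1/\kappa)-C .$$

Since $g$ is even, $\gamma(d_0)$ is purely imaginary. Changing the signs of $f$ and $p$ if necessary, we assume that its imaginary part is positive.

Define $\hat f=\operatorname{sgn}(\sin(Nu)/u)$ on $|u|\le d_0$ and $\hat f=f$ elsewhere. Let $\hat p$ be any fit of $\hat f$, and let $\hat\gamma$ be the corresponding function. Lemma 2.2 gives $\|w-\hat w\|^2\le\|f-\hat f\|^2\lesssim d_0$, and so $\hat p-p$ has bounded mean square on $[-d_0,d_0]$. By (3.1) and (3.6), $\hat\gamma(d_0)-\gamma(d_0)=O(1)$.

Put $d_j=2^{-j}d_0$ and $\beta_j=\operatorname{Im}\hat\gamma(d_j)$, and choose $l$ with $2\le Nd_l<4$. We have $\beta_0\ge c\log(1/\kappa)-C$. By (3.2) and (3.5),

$$\beta_{j+1}\ge\beta_j+\delta-C(1+|\beta_j|)^{-2/3}-\eta_j,\qquad\eta_j\ge0,\quad\sum_{j<l}\eta_j\le C',$$

with constants independent of $\kappa$. Fix $\kappa$ so small that $\beta_0>C'$ and $C(\beta_0-C')^{-2/3}\le\delta/2$. Induction gives

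$$\beta_j\ge\beta_0+j\delta/2-\sum_{i<j}\eta_i\ge j\delta/2 .$$

Inserting this into the recursion yields $\beta_l\ge l\delta-O(1+l^{1/3})$. The value of $\hat p$ at $u=0$ is $\beta_l+O(1)$, and $l\log2=L+O(1)$. □

### 5.2 Equispaced points.

Here the weight vanishes at the endpoints, and $p$ will be only an approximate fit. We show that the true fit is close enough to it.

THEOREM 5.2. *Let $\alpha=1$ and let $n\varepsilon$ exceed an absolute constant. There is a datum all of whose fits satisfy $\|\hat p\|_\infty\gtrsim\sqrt{n\varepsilon}$.*

PROOF. Take $\sigma=M/R$ where $s\le2c_1\varepsilon$, and $\sigma=M/(\rho U)$ elsewhere. Lemma 4.3 gives the following.

- If $s\le2c_1\varepsilon$, then $0\le\sigma\le1$ and $|(1-\sigma)p|\lesssim\sqrt{\lambda\rho_kU/R}\lesssim\sqrt\lambda$.
- If $2c_1\varepsilon<s\le\frac1{20}$, then $0\le\sigma\le1$ and $|p|\le\sqrt U\lesssim\sqrt\lambda$.
- If $s>\frac1{20}$, then $|\sigma|\le2$ and $|p|\lesssim\sqrt\lambda\,\varepsilon$.

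Fix $\lambda$ as a small absolute constant. Lemma 2.3 gives a datum $f$ with $w=S(f-p)=-\sigma p$.

The defect $\Delta=\rho w+v$ vanishes where $s>2c_1\varepsilon$. Elsewhere Lemma 4.3(iii) gives

$$|\Delta|=\frac{|M\cos\theta|}R\cdot\frac{|R-\rho U|}{\sqrt U}\lesssim\frac1k\sqrt{\frac\varepsilon{\rho_k}} .$$

Consequently

$$\int_{s\le1/k}|\Delta|\,du\lesssim\frac{\sqrt\varepsilon}{n^{3/2}},\qquad\int|\Delta|\,du\lesssim\frac\varepsilon n,\qquad\int_{s>1/k}\frac{\Delta^2}\rho\,du\lesssim\frac\varepsilon n .$$

Let $\hat p$ be any fit of $f$. By Lemmas 2.2 and 4.1(i),

$$\|w-\hat w\|^2\le\frac14\int_{-\pi}^\pi\Delta\,(\hat p-p)\,du .$$

Where $s\le1/k$ we use $|\hat p|+|p|\lesssim\sqrt{n\varepsilon}$, from Theorem 3.1 and Lemma 4.3(iii). Elsewhere we use $|\hat p-p|\le|w-\hat w|+4$. This gives $\|w-\hat w\|^2\lesssim\varepsilon/n+\sqrt{\varepsilon/n}\,\|w-\hat w\|$, and hence

$$\|w-\hat w\|^2\lesssim\varepsilon/n. \tag{5.1}$$

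Let $d=K/n$, where $K$ is a large absolute constant, and assume $n\varepsilon$ so large that $d\le\frac1{80}$. By Lemmas 4.1(ii) and 4.3(iii), $|p|\gtrsim\sqrt{\varepsilon/d}$ on a subset of $[-d,d]$ of length $\gtrsim d$. Any such set has $\mu$-measure $\gtrsim d^2$. By (5.1) it contains a point where

$$|w-\hat w|\lesssim\sqrt{\varepsilon/(nd^2)}=K^{-1/2}\sqrt{\varepsilon/d}.$$

At that point

$$|\hat p|\ge|p|-|w-\hat w|-4\ge(c-CK^{-1/2})\sqrt{n\varepsilon/K}-4 .$$

Fix $K$ with $CK^{-1/2}\le c/2$. The claim follows for large $n\varepsilon$. □

Theorems 3.1 and 5.2 give (1.1), and Theorems 3.3 and 5.1 give (1.2), in both cases through Lemma 2.4. This proves Theorem 1.1.

## 6 Conclusions.

We have determined how quickly the quadratic penalty path loses the Lebesgue factor of least squares in polynomial approximation on fine grids. The lower bound $y_t$ can be accurate long before the polynomial is. A bounded error ratio for all data requires a relative gap of order $1/n$ on equispaced points and of order $1/\sqrt n$ on Chebyshev points, and these gaps suffice.

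These are worst-case statements. The extremal data depend on $n$ and $\varepsilon$, and a fixed smooth function may behave much better. We have not estimated the grid size $m_0(n,\varepsilon)$, nor found the sharp constant in (1.1).
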